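# OPTIMAL END-TO-END FLOW CONTROL IN THE PRESENCE OF CROSS TRAFFIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

A source sends packets through $k$ first-come first-served queues in series. Each queue also carries its own independent compound Poisson cross traffic, of load $1-\varepsilon$. The source knows the model, but observes only the acknowledgements of its own packets, which return instantly. Throughput is maximized under a bound on the mean delay, over all causal policies.

For $k=1$, whenever positive throughput is feasible, some optimal policy keeps at most one packet outstanding and pauses for a time whose law depends only on the last delay. If the cross jobs have finite variance, the least achievable mean delay is asymptotic to $4\log(1/\varepsilon)\log\log(1/\varepsilon)$ mean packet service times as $\varepsilon\to0$. Just above this threshold, asymptotically all the spare capacity can be used. The upper bound holds for every job size law with finite mean, and the sharp threshold is also found for power tails. For fixed $k\ge2$ and finite variances, the least mean delay has order $\varepsilon^{-(k-1)/k}$. For delay bounds $v$ between a constant multiple of this and $1/\varepsilon$, the optimal throughput has order $\varepsilon^kv^{k-1}$. Window policies, which need $k/\varepsilon$ mean service times in the exponential model, are therefore far from optimal.

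CONSTRAINED SEMI-MARKOV DECISION PROCESSES; PARTIAL INFORMATION; THROUGHPUT–DELAY FUNCTION; HEAVY TRAFFIC

## 1. Introduction

Beutler and Ross [4] ended their study of constrained semi-Markov decision processes (SMDP) by maximizing the throughput of an exponential queue under a bound on the average delay. They showed that the window rule of Lazar [15] remains optimal when all causal policies compete. In that problem the source has the queue to itself, so counting its unacknowledged packets tells it the state. In a network the queues are shared, and the state is hidden. We treat the same optimization, again over all causal policies, in that setting.

Our model is the virtual circuit with cross traffic of Pennotti and Schwartz [16], with general service times. Hsiao and Lazar [9] solved the Markovian problem among controls that depend only on the number of unacknowledged packets, and found that a window is again optimal. The same class of controls underlies the work on delayed acknowledgements [6] and on flow control games [13]. It preserves product form, but it discards the timing of the acknowledgements.

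We shall see that the timing changes the answer. Section 2 reduces the problem for one queue exactly to a constrained SMDP whose state is the last delay, and produces an optimal stop-and-wait policy. Section 3 shows that a delay of order $\log(1/\varepsilon)\log\log(1/\varepsilon)$ suffices to use nearly all of a spare capacity $\varepsilon$. It also finds the exact threshold for finite variance and for power tails. Section 4 treats $k\ge2$ queues with finite variances. It determines, up to constant factors, the least delay and the optimal throughput from that scale up to delay $1/\varepsilon$. A final example compares the results with windows.

Reacting to measured delay is an old idea in protocol design [10], and it is used by protocols that seek only spare capacity [18]. Pauses that realize windows smaller than one packet are proposed in [7]. Optimal control with delayed state information is studied in [1], [14], and for a link of varying capacity, observed once per round trip, in [8]. In those models information arrives regularly, whereas here each observation costs the delay of a packet. In this respect our problem is nearer to costly inspection [2], and to the constrained SMDP of [19], where a sender waits for a time depending on the last service time. To our knowledge, the thresholds below are new.

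We now specify the model. There are $k$ single-server nodes with unit speed and unlimited buffers, initially empty. Each node serves in order of arrival. Cross jobs reach node $i$ in a Poisson stream of rate $\nu$, have sizes distributed as $B>0$, and leave the network after service there. Their load is
$$\rho=\nu EB=1-\varepsilon\in(0,1).$$
Let $X_i(t)$ be the cross work brought to node $i$ by time $t$, minus $t$. Packet $n$ visits nodes $1,\dots,k$ in turn. Its service time $S_{n,i}$ at node $i$ is distributed as $S>0$, with $b=ES<\infty$. All streams, sizes and service times are independent.

Packet $n$ is sent at time $a_n$, reaches node $i$ at time $a_{n,i}$, and stays there for a time $x_{n,i}$. Its *delay* is $x_n=\sum_i x_{n,i}$, and it is acknowledged at $d_n=a_n+x_n$.

A *policy* $\boldsymbol u$ specifies finite times $0\le a_1\le a_2\le\cdots$. Each $a_n$ is a measurable function of an independent random seed and of $d_1,\dots,d_{n-1}$. The event $\{a_n\le t\}$ must be determined by the seed and the acknowledgements received by time $t$. A policy is *stop-and-wait* if $a_{n+1}\ge d_n$ for all $n$. Such a policy is *stationary* if $a_1=0$ and the spacing $t_n=a_{n+1}-a_n$ is drawn from a law depending only on $x_n$. It is *simple* if moreover $t_n=g(x_n)$ for a function $g$.

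The *throughput* and the *mean delay* are
$$R(\boldsymbol u)=\liminf_n \frac{n}{Ea_n},\qquad K(\boldsymbol u)=\limsup_n\frac1n\sum_{m=1}^nEx_m. \tag{1.1}$$
We study the *throughput–delay function* and the *least delay*,
$$R^*(v)=\sup\{R(\boldsymbol u):K(\boldsymbol u)\le v\},\qquad v^*=\inf_{\boldsymbol u}K(\boldsymbol u), \tag{1.2}$$
with $\sup\emptyset=0$. In limits as $\varepsilon\to0$, the number $k$ and the laws of $B$ and $S$ are fixed.

## 2. Reduction to a semi-Markov decision process

We first collect standard facts on the $M/G/1$ workload [3]. Consider one node that starts with workload $x$ and receives no packets. Its cumulative idle time and its workload are
$$I_x(t)=\Big(\sup_{s\le t}(-X(s))-x\Big)^+,\qquad V_x(t)=x+X(t)+I_x(t).$$
We have $V_0\le V_x\le x+V_0$. Also, $V_0(t)$ has the law of $\sup_{s\le t}X(s)$. It therefore increases stochastically to the stationary workload $V(\infty)$, which vanishes with probability $\varepsilon$.

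Let $B^e$ have density $P(B>y)/EB$, and put
$$\phi_0(\theta)=1-Ee^{-\theta B^e},\qquad \phi(\theta)=\varepsilon+\rho\phi_0(\theta).$$
Then $Ee^{-\theta X(t)}=e^{t\theta\phi(\theta)}$ for $\theta\geq 0$. The function $\phi$ is concave and increases from $\varepsilon$ to $1$, so that
$$\phi(z\theta)\ge\min(1,z)\,\phi(\theta),\qquad z>0. \tag{2.1}$$
Write $\bar I_x(t)=EI_x(t)$, which is zero for $t\le x$. For $\theta>0$,
$$EV_x(t)=x-\varepsilon t+\bar I_x(t), \tag{2.2}$$
$$\frac{Ee^{-\theta V_x(t)}-e^{-\theta x}}{\theta}=\phi(\theta)\int_0^tEe^{-\theta V_x(s)}\,ds-\bar I_x(t), \tag{2.3}$$
$$P\Big(\inf_{s\le t}X(s)\le-z\Big)\le e^{-\theta z+t\theta\phi(\theta)},\qquad \bar I_x(t)\le\theta^{-1}e^{-\theta x+t\theta\phi(\theta)}. \tag{2.4}$$
Equation (2.3) is Dynkin's formula, or the mean of the Kella–Whitt martingale [11]. The first bound in (2.4) is Doob's inequality, and the second is its integral over $z>x$. By (2.2) and Jensen's inequality,
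$$Ee^{-\theta V_x(s)}\ge e^{-\theta(x+\bar I_x(t))},\qquad s\le t. \tag{2.5}$$

Next, reveal the randomness of the network in the lexicographic order of the pairs $(n,i)$, starting from the seed. At step $(n,i)$, uncover $S_{n,i}$ and the cross traffic at node $i$ up to $a_{n,i}$. This time is known before the step, and is at least $a_{n-1,i}$. By induction, the remaining parts of the cross streams are independent compound Poisson streams, independent of what has been uncovered.

Let $\mathscr G_n$ be the information after step $(n,k)$. Given $\mathscr G_n$, the nodes evolve independently until packet $n+1$ reaches them, node $i$ starting from workload $x_{n,i}$ at time $a_{n,i}$. In particular, for $k=1$, the conditional law of $x_{n+1}$ is $P(\cdot\mid x_n,t_n)$, where
$$P(\cdot\mid x,t)=\text{law of }V_x(t)+S. \tag{2.6}$$

*Lemma 2.1.* If $K(\boldsymbol u)<\infty$, then $R(\boldsymbol u)\le\varepsilon/b$.

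*Proof.* We have $x_n\ge X_1(a_n)+\sum_{m\le n}S_{m,1}$, so Wald's identity gives $Ex_n\ge nb-\varepsilon Ea_n$. The left side is bounded along a subsequence. ∎

*Theorem 2.2.* Let $k=1$, $v<\infty$ and $R^*(v)>0$. Then $R^*(v)$ is attained by a stationary stop-and-wait policy.

*Proof.* Take any policy $\boldsymbol u$ with $K(\boldsymbol u)\le v$ and $R(\boldsymbol u)>0$. On the same cross traffic and service times, construct a second system, marked by primes, in which each packet is held until its predecessor has left:
$$a_1'=a_1,\qquad a_{n+1}'=\max(a_{n+1},\,a_n'+x_n').$$
Put $M(t)=\sup_{s\le t}(-X(s))$, $Y_0=0$ and $Y_n=x_n-X(a_n)$. The formula for the workload gives
$$Y_{n+1}=\max\{Y_n,M(a_{n+1})\}+S_{n+1,1},$$
and the same holds with primes. Since $-X$ grows at rate at most one, $M(a_n'+x_n')\le Y_n'$. Hence $M(a'_{n+1})$ may be replaced by $M(a_{n+1})$ in the primed recursion, and $Y_n'=Y_n$ for all $n$. By induction $Ea'_n<\infty$, and Wald's identity yields
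$$0\le Ex_n'=Ex_n-\varepsilon E(a_n'-a_n). \tag{2.7}$$
Thus postponement does not increase any expected delay.

We now use occupation measures, as in [5]. Let $\mathscr M$ be the set of probability measures $\mu$ on $\{(x,t):0\le x\le t\}$ whose $x$-marginal equals $\int P(\cdot\mid x,t)\,d\mu$ and has mean at most $v$. The kernel $P$ is weakly continuous.

The time $a'_{n+1}$ is determined by the seed, the first $n$ service times and the cross traffic up to $a_n'$. So the primed system also obeys (2.6). Let $\mu_n$ be the average of the laws of $(x_m',t_m')$, $m\le n$. Along a subsequence on which $Ex_{n+1}$ is bounded, (2.7) gives
$$\limsup\int x\,d\mu_n\le v,\qquad \limsup\int t\,d\mu_n\le1/R(\boldsymbol u).$$
These measures are tight. For bounded continuous $f$ we have $\int (f-Pf)\,d\mu_n=O(1/n)$. Hence a limit point lies in $\mathscr M$ and has $\int t\,d\mu\le1/R(\boldsymbol u)$. Tightness and lower semicontinuity also show that some $\mu^*$ minimizes $\int t\,d\mu$ over $\mathscr M$. Thus $\int t\,d\mu^*\le1/R^*(v)$.

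Write $\mu^*=\pi(dx)\,q(dt\mid x)$, and use $q$ as a stationary stop-and-wait policy. For $t\ge x$,
$$P(V_x(t)=0)\ge e^{-\nu x}\varepsilon .$$
Every invariant law of the resulting chain therefore dominates a positive multiple of the law of $S$. No two invariant laws are mutually singular, so $\pi$ is ergodic. Moreover, the law of $x_1=S_{1,1}$ has a bounded density with respect to $\pi$. The $L^1$ ergodic theorem now gives $K=\int x\,d\mu^*\le v$ and $R=1/\int t\,d\mu^*\ge R^*(v)$. ∎

## 3. A single bottleneck

Throughout this section $k=1$, and
$$\Lambda=\log(1/\varepsilon),\qquad L=1+\Lambda,\qquad \ell=\log\Lambda .$$
A source that has just seen a long delay should pause, but it should return before the server runs out of work. The appropriate pause is expressed through
$$G(x)=\int_0^\infty e^{-z}\phi(z/x)\,dz=\varepsilon+\int_0^\infty e^{-\theta x}\phi'(\theta)\,d\theta .$$
For $\kappa>0$ and $x_0\ge0$, consider the simple policy
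$$g(x)=\begin{cases}x,&x\le x_0,\\ \max\{x,\;x/(\kappa G(x))\},&x>x_0.\end{cases} \tag{3.1}$$

*Lemma 3.1.* Suppose that $\bar I_x(g(x))\le px$ for all $x$, and that $p(1+\kappa L)\le\delta<1$. Then (3.1) satisfies
$$K\le\frac{\kappa Lb+x_0}{1-\delta},\qquad R\ge\frac{\varepsilon}{b+pK}.$$

*Proof.* Define
$$F(x)=x+\int_0^\infty\frac{1-e^{-\theta x}}{\theta}\,\frac{\phi'(\theta)}{\phi(\theta)}\,d\theta .$$
Since $\int\phi'/\phi=\Lambda$, we have $F\ge0$ and $0\le F'\le L$. Write $\bar I=\bar I_x(t)$. Integrate (2.3) against $\phi'/\phi$, and use (2.2) and (2.5), to obtain
$$EF(V_x(t)+S)-F(x)\le-t\,G(x+\bar I)+L(\bar I+b).$$
Take $t=g(x)$. By (2.1), $G(x+\bar I)\ge(1-p)G(x)$. The right side is therefore at most
$$-(1-p)(x-x_0)/\kappa+L(px+b)\le-(1-\delta)x/\kappa+x_0/\kappa+Lb .$$
Summation over the packets gives the bound on $K$. Summation of (2.2) gives $\varepsilon Ea_{n+1}\le(n+1)b+p\sum_{m\le n}Ex_m$, and hence the bound on $R$. ∎

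*Theorem 3.2.* Let $k=1$, and let $B$ and $S$ have any laws with finite means. For all $\varepsilon,\delta\in(0,1)$, some simple stop-and-wait policy satisfies
$$R\ge(1-\delta)\frac{\varepsilon}{b},\qquad K\le\frac{4b}{1-\delta}\,L\log\frac{4L}{\delta}.$$

*Proof.* Take $x_0=0$, $\kappa=4\log(4L/\delta)$ and $s=\kappa/2$. By (2.1), $G(x)\ge\phi(s/x)(1-e^{-s})/s$. For $t=x/(\kappa G(x))$ and $\theta=s/x$, it follows that
$$t\theta\phi(\theta)\le\frac{\kappa}{4(1-e^{-\kappa/2})}\le\frac\kappa4+\frac12 .$$
There is no idleness when $g(x)=x$. So by (2.4) we may take
$$p=\frac{2\sqrt e}{\kappa}e^{-\kappa/4}=\frac{\sqrt e\,\delta}{2\kappa L}.$$
Since $\kappa L>5$, we have $p(1+\kappa L)\le\delta$. Lemma 3.1 applies, and $b+pK\le b/(1-\delta)$. ∎

To find the exact threshold we need some regularity of the job sizes.

*Hypothesis 3.3.* For some $\alpha\in(1,2]$ and $c_0>0$, we have $\phi_0(\theta)\sim c_0\theta^{\alpha-1}$ as $\theta\downarrow0$.

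This holds with $\alpha=2$ and $c_0=EB^e$ whenever $EB^2<\infty$. It holds with $\alpha<2$ when $P(B>y)$ is asymptotic to a positive multiple of $y^{-\alpha}$. Put
$$c_\alpha=\frac{\alpha^\alpha}{(\alpha-1)^{\alpha-1}\Gamma(\alpha)},\qquad v_\varepsilon=c_\alpha\,b\,\Lambda\,\ell^{\alpha-1}.$$

*Theorem 3.4.* Let $k=1$ and assume Hypothesis 3.3. As $\varepsilon\to0$,
$$v^*\sim v_\varepsilon,\qquad\text{and}\qquad R^*((1+\eta)v_\varepsilon)\sim\varepsilon/b\quad\text{for every fixed }\eta>0 .$$
In particular, if $EB^2<\infty$, then
$$v^*\sim4b\,\log(1/\varepsilon)\,\log\log(1/\varepsilon).$$

Thus no policy meets a delay bound slightly below $v_\varepsilon$, while a bound slightly above it costs asymptotically no throughput.

The lower bound rests on a potential function $h$, which measures the value of knowing that the workload is small. Fix $\eta\in(0,1/5)$, and define
$$(y_0,y_1,y_2,y_3)=(y_*^{\eta},\,y_*^{1-3\eta},\,y_*^{1-2\eta},\,y_*^{1-\eta}),\qquad y_*=\varepsilon^{-1/(\alpha-1)},$$
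$$\kappa_1=c_\alpha((1-\eta)\ell)^{\alpha-1},\qquad\kappa_0=(1-\eta)\kappa_1 .$$
Since $\varepsilon y_3^{\alpha-1}\to0$,
$$\phi(\theta)\sim c_0\theta^{\alpha-1}\quad\text{uniformly for }1/y_3\le\theta\le\Lambda^{-1/2}. \tag{3.2}$$
Let $\beta(\theta)$ equal $\kappa_0$ on $[1/y_1,1/y_0]$, a constant $\gamma>0$ on $[1/y_3,1/y_1)$, and zero elsewhere. Set
$$m(d\theta)=(\alpha-1)\beta(\theta)\frac{d\theta}\theta,\qquad h(x)=\int\frac{e^{-\theta x}}{\theta}\,m(d\theta).$$
The function $h$ is bounded and decreasing. The total mass of $m$ is at least $(1-4\eta)\kappa_0\Lambda$, and $m((0,1/y_2])=\gamma\eta\Lambda$.

*Lemma 3.5.* Under Hypothesis 3.3 there is a $\gamma>0$ such that, for all small $\varepsilon$ and all $x,t\ge0$,
$$Eh(V_x(t))-h(x)\le(1-\eta/2)\,EV_x(t)+1 .$$

*Proof.* The left side is $D=\int\Delta\,dm$, where $\Delta(\theta)$ is the quantity in (2.3). Write $\bar I=\bar I_x(t)$ and $y=\max(x,t^{1/\alpha})$. On the support of $m$, (2.3) and (3.2) give
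$$\Delta(\theta)\le\min\{1/\theta,\;2c_0y^\alpha\theta^{\alpha-1}-\bar I\}. \tag{3.3}$$
Use the first bound for $\theta>1/y$ and the second for $\theta\le1/y$. With $C_1=1+2c_0$, for any interval $A$ on which $\beta\le\bar\beta$,
$$\int_A\Delta\,dm\le C_1\bar\beta y-\bar I\,m(A\cap(0,1/y]). \tag{3.4}$$
For small $\varepsilon$ we have $\beta\le\kappa_0$ everywhere. Let $q=(c_0\Gamma(\alpha)\kappa_1)^{1/\alpha}$, which grows like a power of $\ell$. There are four cases, and the estimates are uniform in each.

*Case 1: $y\le\Lambda$.* The second bound in (3.3) gives $D\le2c_0\kappa_0\Lambda^\alpha\varepsilon^\eta\le1$.

*Case 2: $y\ge y_2$.* Put $y'=\min(y,y_3)$. By the first bound in (3.3), the range $\theta\ge1/y_1$ contributes at most $\kappa_0y_1=o(y')$. The remaining range contributes at most $\gamma y_3$ by the same bound, and at most $C_1\gamma y$ by (3.4). Thus $D\le(C_1\gamma+o(1))y'$.

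We claim that $EV_x(t)\ge c_1y'$, with $c_1>0$ depending only on $c_0$. Let $s=(y')^\alpha$, so that $\varepsilon s=o(y')$. If $t<s$, then $x\ge y'$ and (2.2) proves the claim. If $t\ge s$, then $EV_x(t)\ge EV_0(s)=\bar I_0(s)-\varepsilon s$. Apply (2.3) and (2.5) with initial workload $0$ and $\theta=1/y'$. The left side of (2.3) is then non-positive, so $z=\bar I_0(s)/y'$ satisfies
$$ze^z\ge s\theta\phi(\theta)\ge c_0/2 .$$
The claim follows. The choice $\gamma=c_1/(4C_1)$ settles this case.

*Case 3: $\Lambda<y<y_2$ and $t\le(x/q)^\alpha$.* Here $y=x$. For $\theta\le\sqrt q/x$ we have $t\theta\phi(\theta)\le2c_0q^{-\alpha/2}\to0$. Since $V_x\ge x+X$, for these $\theta$,
$$Ee^{-\theta V_x(s)}\le(1+o(1))e^{-\theta x},\qquad s\le t .$$
By (2.3) and (3.2), their contribution to $D$ is at most
$$(1+o(1))\,\kappa_0tc_0(\alpha-1)\int_0^\infty\theta^{\alpha-2}e^{-\theta x}d\theta=(1+o(1))\,\kappa_0tc_0\Gamma(\alpha)x^{1-\alpha}\le(1-\eta+o(1))x .$$
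For larger $\theta$ we have $\Delta(\theta)\le\theta^{-1}Ee^{-\sqrt qV_x(t)/x}\le2e^{-\sqrt q}/\theta$. These contribute at most $2\kappa_0e^{-\sqrt q}x=o(x)$. Finally, $EV_x(t)\ge x-\varepsilon t=(1-o(1))x$.

*Case 4: $\Lambda<y<y_2$ and $t>(x/q)^\alpha$.* We show that the source has waited long enough to lose appreciable idle time. Put $\tau=t^{1/\alpha}$, so that $y/q\le\tau\le y$ and $x<q\tau$. Then
$$\bar I\ge\tau\,P(-X(t)\ge(q+1)\tau). \tag{3.5}$$
Let $Z=-X(t)/(\tau\ell^{1-1/\alpha})$. By (3.2), for each fixed $z>0$,
$$\ell^{-1}\log Ee^{\ell zZ}\to c_0z^\alpha . \tag{3.6}$$
The Legendre transform of the limit is
$$\Psi(r)=(\alpha-1)\Big(\frac{r^\alpha}{c_0\alpha^\alpha}\Big)^{1/(\alpha-1)},\qquad r>0 .$$
By the definitions of $q$ and $c_\alpha$, the ratio $(q+1)/\ell^{1-1/\alpha}$ tends to the $r$ with $\Psi(r)=1-\eta$.

We use the usual change of measure (compare [17]). Take $r'>r$, and let $z$ solve $c_0\alpha z^{\alpha-1}=r'$. Under the law tilted by $e^{\ell zZ}$, Chernoff's inequality and (3.6) at points near $z$ show that $Z\to r'$ in probability. Undoing the tilt gives, for each $\xi>0$,
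$$P(|Z-r'|<\xi)\ge\exp\{-\ell(\Psi(r')+z\xi+o(1))\}.$$
Choose $r'$ near $r$, and then $\xi<r'-r$ small. The probability in (3.5) is then at least $\Lambda^{-1+\eta/2}$ for small $\varepsilon$. Since $m((0,1/y])\ge\gamma\eta\Lambda$, (3.4) gives
$$D\le C_1\kappa_0y-\gamma\eta\Lambda^{\eta/2}y/q\le0 .\qquad∎$$

*Proof of Theorem 3.4.* For the lower bound, let $r_0=(1-5\eta)b\kappa_0\Lambda$. Suppose $0\le z\le2r_0/\eta$. On the support of $m$, both $\theta$ and $\theta z$ tend to zero uniformly. Hence, for small $\varepsilon$,
$$h(z)-Eh(z+S)=\int e^{-\theta z}\,\frac{1-Ee^{-\theta S}}{\theta}\,m(d\theta)\ge r_0 .$$
As $h$ is decreasing, it follows that $Eh(z+S)\le h(z)+\eta z/2-r_0$ for every $z\ge0$. Combine this with Lemma 3.5 and (2.6). Under any policy,
$$Eh(x_{n+1})-Eh(x_n)\le Ex_{n+1}+1-r_0 .$$
Since $h$ is bounded, averaging gives $K\ge r_0-1$. Letting $\varepsilon\to0$ and then $\eta\to0$, we obtain $\liminf v^*/v_\varepsilon\ge1$.

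For the upper bound, fix $\eta>0$ and use (3.1) with
$$x_0=\Lambda,\qquad\kappa=c_\alpha((1+\eta)\ell)^{\alpha-1}.$$
Put $s=\alpha(1+\eta)\ell/(\alpha-1)$. Uniformly for $x>\Lambda$, Hypothesis 3.3 and Fatou's lemma give
$$\phi(s/x)\le\varepsilon+(1+o(1))c_0(s/x)^{\alpha-1},\qquad G(x)\ge\varepsilon+(1-o(1))c_0\Gamma(\alpha)x^{1-\alpha}.$$
For $t=x/(\kappa G(x))$ and $\theta=s/x$, therefore,
$$t\theta\phi(\theta)\le(1+o(1))\frac{s^\alpha}{\kappa\Gamma(\alpha)}=(1+o(1))\frac s\alpha .$$
Since $s-s/\alpha=(1+\eta)\ell$, (2.4) allows $p=\Lambda^{-1-\eta/2}$ in Lemma 3.1, with $\delta=p(1+\kappa L)\to0$. We obtain $K\le(1+\eta+o(1))v_\varepsilon$ and $R\ge(1-o(1))\varepsilon/b$. As $\eta$ is arbitrary, Lemma 2.1 completes the proof. ∎

## 4. Bottlenecks in series

With several nodes, a small delay requires all the workloads to be small at once. Finding such moments is expensive, and the logarithm gives way to a power.

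*Theorem 4.1.* Let $k\ge2$, $EB^2<\infty$ and $ES^2<\infty$. There are constants $c,C>0$, depending only on $k$ and the laws of $B$ and $S$, such that for all small $\varepsilon$,
$$c\,\varepsilon^{-(k-1)/k}\le v^*\le C\,\varepsilon^{-(k-1)/k},$$
and
$$c\,\varepsilon^kv^{k-1}\le R^*(v)\le C\,\varepsilon^kv^{k-1}\qquad\text{for }C\varepsilon^{-(k-1)/k}\le v\le1/\varepsilon .$$
The lower bound on $R^*(v)$ is achieved by a simple stop-and-wait policy.

We keep these assumptions until the theorem is proved. The constants $c,C$ may change from line to line. Put $T=\varepsilon^{-2}$. Let $U_i(t)$ be the actual workload at node $i$, and $W_i(t)\le U_i(t)$ the workload that the cross traffic alone would produce. The $W_i$ are independent copies of $V_0$. Let $\mathscr F_t$ be generated by the seed, the cross traffic up to $t$, and the service times of the packets sent by $t$.

*Lemma 4.2.* For $x\ge0$, $t>0$ and $w\ge1$:

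(a) $EV_x(t)\le x+C\sqrt t$ and $\bar I_x(t)\le\varepsilon t+C\sqrt t$;

(b) $P(V_x(t)\le w)\le Cw(\varepsilon+t^{-1/2})$;

(c) $P(\inf_{s\le t}X(s)\le-z)\le e^{-cz^2/t}$ if $z\ge2\varepsilon t$;

(d) $P(V_0(t)\le w)\ge c\varepsilon w$ if $w\le1/\varepsilon$.

*Proof.* For (a), apply Doob's $L^2$ inequality to $X(s)+\varepsilon s$, and then use (2.2).

For (b), equation (2.3) and stochastic monotonicity give $t\phi(\theta)Ee^{-\theta V_0(t)}\le\bar I_0(t)$. Take $\theta=1/w$, and use $\phi(1/w)\ge c/w$ and (a).

For (c), use (2.4) with $\phi(\theta)\le\varepsilon+\theta EB^e$ and $\theta=z/(4tEB^e)$.

For (d), recall that $V(\infty)$ is a sum of $N$ independent copies of $B^e$, where $P(N=j)=\varepsilon\rho^j$. The event $N\le w/(2EB^e)$ has probability at least $c\varepsilon w$. Given this event, the sum is at most $w$ with probability at least $1/2$. ∎

The next lemma limits the number of packets that can have a small delay.

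*Lemma 4.3.* Fix a policy, an integer $n$, and $1\le w\le4/\varepsilon$. For $j\ge1$, let $A_j\in\mathscr F_{(j-1)T}$ be an event that occurs whenever one of the first $n$ packets is sent in $[jT,(j+1)T)$. Then
$$\sum_{m\le n}P(x_m\le w)\le CT+C\varepsilon^kw^{k-1}\,T\sum_{j\ge1}P(A_j).$$

*Proof.* Call a packet *quick* if its delay is at most $w$. The quick packets sent before $T$ bring work at most $T+w$ to node 1. By the linear bound on a renewal function, their expected number is at most $CT$.

Now consider $J=[t_0,t_0+w^2)$ with $t_0\ge jT$. Let $\zeta_i$ be the first time at or after $t_0$ when $W_i\le w$. A quick packet can be sent in $J$ only if $\zeta_i\le t_0+2w^2$ for every $i$.

Let $H$ be the idle time of $W_1$ in $J$, and let $m_0$ be the first packet sent at or after $t_0$, if there is one. For a quick packet $m$ sent in $J$,
$$w\ge W_1(t_0)+X_1(a_m)-X_1(t_0)+\sum_{l=m_0}^mS_{l,1}\ge-H+\sum_{l=m_0}^mS_{l,1}.$$
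The event $A_j\cap\{m_0=l\}$ is determined by the seed, the cross traffic and the service times of packets before $l$. So the service times from $m_0$ onward are fresh independent copies of $S$. By the renewal bound again, the expected number of quick packets sent in $J$, counted on $A_j$, is at most
$$C\,E\Big[1_{A_j}(w+H)\prod_i1\{\zeta_i\le t_0+2w^2\}\Big]. \tag{4.1}$$

Condition on $\mathscr F_{(j-1)T}$, under which the $W_i$ evolve independently. The strong Markov property at $\zeta_i$ and Lemma 4.2(a), (b) give
$$P(\zeta_i\le t_0+2w^2\mid\mathscr F_{(j-1)T})\le2P(W_i(t_0+2w^2)\le Cw\mid\mathscr F_{(j-1)T})\le C\varepsilon w .$$
There is no idleness of $W_1$ between $t_0$ and $\zeta_1$. The conditional mean of $H$ at $\zeta_1$ is therefore at most $\bar I_0(w^2)\le Cw$. Hence (4.1) is at most $Cw(\varepsilon w)^kP(A_j)$. Finally, $CT/w^2$ intervals such as $J$ cover $[jT,(j+1)T)$. ∎

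*Lemma 4.4.* If $K(\boldsymbol u)\le v\le1/\varepsilon$, then $R(\boldsymbol u)\le C\varepsilon^kv^{k-1}$ and $v\ge c\varepsilon^{-(k-1)/k}$.

*Proof.* Take $w=1+3v$. Since $v\ge b$, we have $w\le Cv$. For large $n$, Markov's inequality shows that the left side in Lemma 4.3 is at least $n/2$.

First choose $A_j=\{a_n>(j-1)T\}$. Then $T\sum_jP(A_j)\le Ea_n+T$, which gives the bound on $R$.

For the second bound, choose
$$A_j=\{a_m<(j+1)T\text{ and }d_m>(j-1)T\text{ for some }m\le n\}.$$
To decide whether $A_j$ occurs, it suffices to examine the first packet $m$ not acknowledged by $(j-1)T$. Its sending time is a function of the seed and of $d_1,\dots,d_{m-1}$, all of which are known by then. Hence $A_j\in\mathscr F_{(j-1)T}$. This step uses the restriction on what the source observes.

Let $z_m=(a_m-d_{m-1})^+$, with $d_0=0$. On $A_j$, the interval $((j-2)T,(j-1)T)$ lies in $\bigcup_{m\le n}(a_m-3T,d_m)$. Both $a_m$ and $d_m$ are non-decreasing in $m$, so measuring this union gives
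$$T\sum_j1_{A_j}\le3T+\sum_{m\le n}\big(x_m+\min(z_m,3T)\big).$$
On the other hand, by Lemma 4.2(b),
$$E[x_m\mid\mathscr G_{m-1}]\ge b+EV_0(t)\big|_{t=z_m}\ge c\min(\sqrt{z_m},1/\varepsilon)\ge c\varepsilon\min(z_m,T).$$
Thus $T\sum_jP(A_j)\le3T+C\varepsilon^{-1}\sum_{m\le n}Ex_m$. Insert this in Lemma 4.3, divide by $n$, and let $n\to\infty$. The result is $1/2\le C\varepsilon^{k-1}v^k$. ∎

We turn to a policy that matches these bounds. For $0<\gamma\le1/(12k)$, put
$$\tau(x)=\gamma T\min(1,\varepsilon x)^{5/2},\qquad g(x)=\begin{cases}x,&x\le8kw,\\ \max\{x,\tau(x)\},&x>8kw.\end{cases} \tag{4.2}$$
Directly from the definition,
$$\tau(x)\le\min(T,x^2),\qquad\varepsilon\tau(x)\le\gamma x,\qquad\tau(x)^2\le\gamma^2\varepsilon x^5. \tag{4.3}$$

*Lemma 4.5.* There is a constant $\gamma$ such that, for all small $\varepsilon$ and all $w$ with $\varepsilon^{-(k-1)/k}\le w\le1/(8k\varepsilon)$, the simple policy (4.2) satisfies
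$$R\ge c\varepsilon^kw^{k-1},\qquad K\le Cw .$$

*Proof.* Call $[a_m,a_{m+1})$ cycle $m$, and $[d_m,a_{m+1})$ its pause. Each cycle has finite mean length. Call the network *light* when $U_i\le2w$ for all $i$. Until $\gamma$ is fixed in Step 2, constants do not depend on it.

*Step 1: the policy misses little light time.* We claim that, given $\mathscr G_m$ with $x_m=x$, the expected light time in cycle $m$ is at most
$$Cw+C\gamma^{2k}(\varepsilon w)^kg(x). \tag{4.4}$$
While the packet is at a node, the network can be light only during the last $2w$ units of its stay. This accounts for at most $2kw$.

If there is a pause, then $8kw<x<\tau(x)$. Some node $i$ has $x_{m,i}\ge x/k$, and its workload must fall by at least $x/(2k)$ to reach $2w$. Let $x\le\sigma\le\tau(x)$. The time from $a_{m,i}$ to $d_m+2\sigma$ is at most $3\sigma$. By (4.3) and Lemma 4.2(c), the fall occurs in that time with probability at most $e^{-cx^2/\sigma}$. In particular, the first $x$ units of the pause contribute at most $xe^{-cx}\le C$.

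Now consider the part of the pause in $[d_m+\sigma,d_m+2\sigma]$. By Lemma 4.2(b), once the fall has occurred, node $i$ spends expected time at most $Cw\sqrt\sigma$ at or below $2w$ in this interval. At each instant of the interval, each other node is independently at or below $2w$ with probability at most $Cw/\sqrt\sigma$. Using $e^{-cz}\le Cz^{-5k/2}$ and (4.3), the contribution is at most
$$C\sigma\Big(\frac w{\sqrt\sigma}\Big)^ke^{-cx^2/\sigma}\le C\sigma w^k\Big(\frac{\sigma^2}{x^5}\Big)^k\le C\gamma^{2k}(\varepsilon w)^k\sigma .$$
Summing over $\sigma=x,2x,4x,\dots$ up to $\tau(x)$ proves (4.4).

*Step 2: throughput.* Fix $n$, put $a=a_{n+1}$, and suppress all packets after the $n$th. This changes nothing before time $a$.

Let $\chi(t)=1\{\max_iW_i(t)\le w\}$ and $p(t)=E\chi(t)$. By Lemma 4.2(d), $p(t)\ge c(\varepsilon w)^k$. For the stopping time $\zeta=\min(a,t)$, monotonicity in the initial workloads gives $E\int_\zeta^t\chi\le E\int_0^{t-\zeta}p$. Hence $E\int_0^\zeta\chi\ge E\int_{t-\zeta}^tp$. Letting $t\to\infty$,
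$$E\int_0^a\chi(t)\,dt\ge c(\varepsilon w)^kEa. \tag{4.5}$$

Let $Q_i(t)$ be the time up to $t$ during which $W_i=0<U_i$. Then $U_i-W_i$ equals the packet work received at node $i$ minus $Q_i$. In particular, $EQ_i(\infty)\le nb$.

Suppose that $W_i(t)\le w$ and $U_i(t)>2w$. By the central limit theorem, $X_i(t+w^2)-X_i(t)\le-2w$ with conditional probability at least $c$. In that event $W_i$ idles for at least $w$ during $[t,t+w^2]$, and $Q_i$ increases by at least $w$. Integration over $t$ gives
$$cw\,E\int_0^\infty1\{W_i\le w,\ U_i>2w\}\,dt\le w^2nb. \tag{4.6}$$

When $\chi=1$, either the network is light or the event in (4.6) holds for some $i$. So (4.4)–(4.6) yield
$$c(\varepsilon w)^kEa\le Cwn+C\gamma^{2k}(\varepsilon w)^kEa .$$
Fix $\gamma$ small enough to absorb the last term. Then
$$Ea\le Cnw(\varepsilon w)^{-k}, \tag{4.7}$$
which is the bound on $R$.

*Step 3: delays between $8kw$ and $1/\varepsilon$.* In this range $\tau(x)/x\ge\gamma\varepsilon^{-1/4}\ge2$, because $w\ge\varepsilon^{-1/2}$. For $r=8kw\,2^j\le1/\varepsilon$, $j\ge0$, let $N_r$ count the $m\le n$ with $r<x_m\le\min(2r,1/\varepsilon)$.

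Each such cycle has length at most $4r^2$, and a pause of length at least $\tau(r)/2$. By Lemma 4.2(a), at each instant of this pause $\max_iW_i\le\max_i U_i\le Cr$ with conditional probability at least $1/2$. Therefore
$$\tfrac14\tau(r)EN_r\le E\int_0^a1\{\max_iW_i(t)\le Cr\}\,dt\le T+C(\varepsilon r)^kEa .$$
For the last inequality, when $t\ge T$, enlarge $\{a>t\}$ to $\{a>t-T\}\in\mathscr F_{t-T}$ and apply Lemma 4.2(b).

Since $k\ge2$, the dyadic sum
$$\sum_r\frac{r(\varepsilon r)^k}{\tau(r)}=\frac\varepsilon\gamma\sum_r(\varepsilon r)^{k-3/2}$$
is at most $C\varepsilon$. The expected sum of the delays in this range is thus at most $C\varepsilon Ea$, plus a term independent of $n$.

*Step 4: delays above $1/\varepsilon$.* Between packet arrivals, $U_i^2$ has drift $-2\varepsilon U_i+\nu EB^2$. The arrival of packet $m$ raises it by at most $2bEx_m+ES^2$ in expectation. We have $\sum_{m\le n}x_m\le a$ and $nb\le Ea$. So Dynkin's formula, with localization, gives
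$$E\int_0^aU_i(t)\,dt\le C\varepsilon^{-1}Ea. \tag{4.8}$$

Suppose $x_m>1/\varepsilon$, and choose $i$ with $x_{m,i}\ge x_m/k$. With $T'=\gamma T/k$,
$$a_{m+1}-a_{m,i}\ge g(x_m)-x_m+x_{m,i}\ge g(x_m)/k\ge T'.$$
Also $\varepsilon T'\le x_m/k$. By (2.2), the conditional mean of the integral of $U_i$ over cycle $m$ is at least $T'x_m/(2k)$. Comparison with (4.8) bounds the expected sum of these delays by $C\varepsilon Ea$.

The remaining delays are at most $8kw$. Steps 3 and 4 and (4.7) now give
$$K\le8kw+C\varepsilon w(\varepsilon w)^{-k}\le Cw,$$
because $(\varepsilon w)^k\ge\varepsilon$. ∎

*Proof of Theorem 4.1.* Lemma 4.4 gives the upper bound on $R^*$. It also gives the lower bound on $v^*$, since policies with $K>1/\varepsilon$ satisfy that bound trivially. For the other two bounds, let $C_2\ge8k$ be a constant for which Lemma 4.5 gives $K\le C_2w$, and take $w=v/C_2$. ∎

*Remark.* The thresholds are due entirely to the lack of information. A source that sees the workloads can send only when all the nodes are empty. Its mean sojourn at each node is then at most $b$ plus its mean time at the earlier nodes. Its mean delay is therefore at most $(2^k-1)b$, for every $\varepsilon$.

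Our last example returns to the Markovian model.

*Example 4.6.* Let $B$ and $S$ be exponential with mean one. Suppose the source uses a window, or any stable sending rate that depends only on the number of unacknowledged packets. The network then has product form [12], [16]. With $m$ packets and $j$ cross jobs at a node, that node contributes the factor $\binom{m+j}{m}\rho^j$, whose sum over $j$ is $\varepsilon^{-m-1}$. The packets are therefore distributed as in $k$ private exponential queues of rate $\varepsilon$. By Little's formula, every such control has mean delay at least $k/\varepsilon$.

Over all causal policies, Theorems 3.4 and 4.1 give instead
$$v^*\sim4\log(1/\varepsilon)\log\log(1/\varepsilon)\quad(k=1),\qquad v^*\asymp\varepsilon^{-(k-1)/k}\quad(k\ge2).$$
So for every fixed number of nodes, the least delay available to windows exceeds the true least delay by an unbounded factor as $\varepsilon\to0$. The optimality of windows among all causal policies, proved in [4] for a private queue, does not extend to a shared one.
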